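\documentclass{amsproc}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rbar}{\overline{\R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\gal}{^{\circ}}
\newcommand{\dg}{\partial^{\circ}g}
\newcommand{\set}[2]{\{#1\mid\,#2\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Dense Coverings and Functional Galois Connections]{Dense coverings and invertibility of Functional Galois Connections without compactness}
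\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be a Galois connection between lattices of functions. Under a compactness assumption, Akian, Gaubert and Kolokoltsov characterised the existence and uniqueness of a solution of $Bf=g$ by coverings made of inverse subdifferentials. We show that, once coverings are replaced by dense coverings, both criteria hold under a much weaker assumption, which is met by the Legendre-Fenchel transform on every Banach space. On Polish spaces, we also determine exactly when dense coverings describe all the solutions, and when the solutions form an interval. Finally, we show that a Banach space has the Radon-Nikod\'ym property if, and only if, every proper function on its dual with a unique Legendre-Fenchel preimage has a point of Fr\'echet differentiability.
\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be a set and $Y$ a Hausdorff topological space. Write $\rbar=\R\cup\{\pm\infty\}$, let $\sF$ be the lattice of lower semicontinuous (l.s.c.) maps $Y\to\rbar$, and let $\sG=\rbar^X$. Two maps $B:\sF\to\sG$ and $B\gal:\sG\to\sF$ form a (dual) \emph{functional Galois connection} when
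\begin{equation}\label{galois}
Bf\leq g\iff f\geq B\gal g\qquad(f\in\sF,\ g\in\sG).
\end{equation}
The main examples are the Moreau conjugacies~\cite{moreau}, $Bf(x)=\sup_y(\bar b(x,y)-f(y))$. They include the Legendre-Fenchel transform, the Hopf-Lax operators and, up to a sign, max-plus matrices. For $g\in\sG$ and $X'\subset X$, we study the problem
\[
(\sP'):\qquad f\in\sF,\qquad Bf\leq g\ \text{ on }X,\qquad Bf=g\ \text{ on }X',
\]
which is the equation $Bf=g$ when $X'=X$.

For max-plus matrices, this problem was solved by Vorobyev~\cite{vorobyev} and Zimmermann~\cite{zimmermann}, see also~\cite[Chapter~3]{butkovic}. A subset of the equations is attached to each unknown. There is a solution when these subsets cover all the equations, it is unique when the covering is minimal, and the set of solutions is a union of intervals, one for each minimal subcovering. Akian, Gaubert and Kolokoltsov~\cite{AGK} identified these subsets as inverses of generalised subdifferentials, and extended the existence and uniqueness criteria to functional Galois connections~\cite[Theorems~3.5, 4.6 and~4.7]{AGK}. Their assumptions make the superlevel sets of the maximisation problem defining $BB\gal g(x)$ relatively compact at \emph{every} $x\in X'$, and their uniqueness criterion also requires $B\gal g$ to be quasi-continuous. Compactness is again assumed in the sequels~\cite{AGK2,AGK3}. It generally fails for the Legendre-Fenchel transform on an infinite dimensional Banach space, and it can fail for the kernel $-|x-y|$ on $\R$~\cite[Example~3.12]{AGK}. In fact, the uniqueness criterion of~\cite{AGK} is false in Hilbert space (Example~\ref{ex-hilbert}).

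Sufficient conditions for uniqueness are known in the case of the Legendre-Fenchel transform on a Banach space. It follows from the work of Asplund and Rockafellar~\cite{AR} that the value of $f$ is determined at each Fr\'echet derivative of $g$. Volle and Z\u{a}linescu~\cite{VZ} studied the case where $g$ is Fr\'echet differentiable wherever it is subdifferentiable. Related results, which use compactness in a weaker topology, are due to Volle and Hiriart-Urruty~\cite{VH}, Ruf and Schmidt~\cite{RS}, and Ergin and Sarver~\cite{ES}. For Hopf-Lax operators in finite dimension, all the Lipschitz preimages were described by Colombo and Perrollaz~\cite{CP} and by Esteve and Zuazua~\cite{EZ}.

We show here that the covering method does not depend on compactness, provided that one only asks for a \emph{dense} subset of $X'$ to be covered. Our main result (Theorem~\ref{main}) characterises existence by dense coverings and uniqueness by minimal dense coverings, and it identifies the points at which all the solutions agree. It suffices that, for a dense set of points $x$, approximate maximisers either cluster or lie close to exact maximisers of nearby problems. No quasi-continuity is required. The three theorems of~\cite{AGK} quoted above are recovered by giving $X'$ the discrete topology.

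In Section~\ref{sec-structure}, we turn to the last part of the finite theory, the description of all the solutions. It holds as soon as compactness occurs at a dense set of points (Theorem~\ref{structure}), and we prove that this condition is also necessary (Theorem~\ref{converse}). The same theorems tell when the solutions form a single interval.

Section~\ref{sec-examples} is devoted to kernels which are not coercive. We obtain a necessary and sufficient condition for a function to have a unique Legendre-Fenchel preimage, valid in an arbitrary Banach space (Theorem~\ref{fenchel}). Fr\'echet differentiability cannot provide such a condition: in every space without the Radon-Nikod\'ym property, we construct a convex set whose support function has a unique preimage and is nowhere Fr\'echet differentiable (Theorem~\ref{rnp}). We also treat differentiable kernels on Asplund spaces, and the kernel $-\|x-y\|$, for which the limitation pointed out in~\cite[Example~3.12]{AGK} disappears.

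\section{Functional Galois Connections and Dense Coverings}\label{sec-setting}
By~\cite[Theorem~2.1]{AGK}, a functional Galois connection has a \emph{kernel} $b:X\times Y\times\rbar\to\rbar$ such that
\[
Bf(x)=\sup\set{b(x,y,f(y))}{y\in Y}.
\]
Moreau conjugacies correspond to $b(x,y,\alpha)=\bar b(x,y)-\alpha$, where $-\infty$ is absorbing. We fix $g\in\sG$ and put
\[
h=B\gal g,\qquad Y'=\set{y\in Y}{h(y)<+\infty}.
\]
By~\eqref{galois}, $Bh\leq g$, every solution of $(\sP')$ lies above $h$, and every element of $\sF$ lying between $h$ and a solution is a solution. The points where $g=-\infty$ can be removed from $X'$ without changing the problem, so we assume that $g>-\infty$ on $X'$.

We equip $X'$ with a topology, which we are free to choose. The following assumptions are in force in Sections~\ref{sec-setting}--\ref{sec-structure}.
\begin{itemize}
\item[(H1)] Each map $b(x,y,\cdot)$ is either a decreasing bijection of $\rbar$ or identically $-\infty$.
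\item[(H2)] Either $Y$ is discrete, or $h>-\infty$ and $b(x,\cdot,\alpha)$ is continuous for all $x\in X$ and $\alpha\in\R$.
\item[(H3)] For each $f\in\sF$ such that $f\geq h$, the set $\set{x\in X'}{Bf(x)=g(x)}$ is closed in $X'$.
\end{itemize}
Assumption (H1) is (A3) and (A4) of~\cite{AGK}, and (H2) is the alternative (A5) or (A5)$'$ made there. Assumption (H3) only restricts the choice of the topology. It always holds for the discrete topology, and it holds whenever $g$ and the maps $Bf$, $f\geq h$, are continuous on $X'$.

The \emph{subdifferential} of $g$ at $x\in X'$, in the sense of~\cite{martinez} and~\cite[Remark~3.1]{AGK}, is
\[
\dg(x)=\set{y\in Y}{b(x,y,h(y))=g(x)}\subset Y'.
\]
We write $(\dg)^{-1}(y)=\set{x\in X'}{y\in\dg(x)}$ and $\dg(V)=\bigcup_{x\in V}\dg(x)$.

The \emph{graph topology} of $Y'$ is the one induced by the embedding $y\mapsto(y,h(y))$ into $Y\times\rbar$. This is the $h$-attentive topology of variational analysis~\cite{RW}. Since $h$ is l.s.c., the sets $U\cap\{h<\lambda\}$, with $U$ open in $Y$ and $\lambda\in\R$, form a basis of it.

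\begin{definition}
Let $F\subset Y'$ and $V\subset X'$. The family $\{(\dg)^{-1}(y)\}_{y\in F}$ is a \emph{dense covering} of $V$ if its union contains a dense subset of $V$. We then also say that $F$ \emph{densely covers} $V$. A point $y\in Y'$ is \emph{essential} if it has no graph neighbourhood $N$ such that $Y'\setminus N$ densely covers $X'$. The dense covering of $X'$ indexed by $Y'$ is \emph{minimal} if all the points of $Y'$ are essential.
\end{definition}
Thus, $y$ is essential if, and only if, each graph neighbourhood of $y$ contains $\dg(V)$ for some nonempty open set $V\subset X'$.

\begin{definition}
A net $(y_i,\alpha_i)$ of $Y\times\rbar$ is \emph{maximising} at $x\in X'$ if $\alpha_i\geq h(y_i)$ and $b(x,y_i,\alpha_i)\to g(x)$. We call $x$ a \emph{point of compactness} if $(y_i)$ has a cluster point for each such net. The set of these points is denoted by $X_c$, and the set of those $x\in X_c$ for which $\dg(x)$ is a singleton is denoted by $X_w$.
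\end{definition}
These are the usual notions of generalised and of ordinary Tykhonov well-posedness~\cite{DZ}. The next definition involves no compactness. It abstracts the conclusion of the Br\o ndsted-Rockafellar theorem~\cite{BR}.

\begin{definition}
Let $\rho$ be a distance defining the topology of $Y\times\rbar$. We call $x\in X'$ a \emph{Br\o ndsted-Rockafellar point} if each maximising sequence at $x$ has a subsequence $(y_n,\alpha_n)$ for which one can find $x_n\in X'$ and $z_n\in\dg(x_n)$ with
\[
x_n\to x\qquad\text{and}\qquad\rho\big((y_n,\alpha_n),(z_n,h(z_n))\big)\to0.
\]
The set of these points is denoted by $X_\rho$.
\end{definition}

One of the following two conditions will replace the compactness assumptions of~\cite{AGK}.
\begin{itemize}
\item[(H4)\phantom{$'$}] $X_c$ is dense in $X'$.
\item[(H4)$'$] $X_\rho$ is dense in $X'$, for some distance $\rho$ defining the topology of $Y\times\rbar$.
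\end{itemize}

\section{Existence and Uniqueness of Solutions of $Bf=g$}\label{sec-main}
\subsection{Statement of the Main Result}

\begin{theorem}\label{main}
Assume that {\rm(H4)} or {\rm(H4)}$'$ holds. Among the assertions
\begin{align}
&(\sP')\text{ is solvable},\label{s-ex}\\
&\{(\dg)^{-1}(y)\}_{y\in Y'}\text{ is a dense covering of }X',\label{s-cov}\\
&(\sP')\text{ has exactly one solution},\label{s-un}\\
&\{(\dg)^{-1}(y)\}_{y\in Y'}\text{ is a minimal dense covering of }X',\label{s-min}
\end{align}
we have \eqref{s-ex}$\Leftrightarrow$\eqref{s-cov} and \eqref{s-un}$\Leftrightarrow$\eqref{s-min}. More precisely, when $(\sP')$ is solvable, all its solutions take the same value at a point $y\in Y'$ if, and only if, $y$ is essential.
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains the criteria of~\cite[Theorems~3.5, 4.6 and~4.7]{AGK}. Give $X'$ the discrete topology, so that dense coverings are coverings. Under (A6) or (A6)$'$ of~\cite{AGK}, the sets $\set{y}{b(x,y,h(y))\geq t}$ are relatively compact for all $x\in X'$ and $t\in\R$~\cite[Remark~3.11]{AGK}. Hence $X_c=X'$.

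Let $Z$ be the set of essential points. In~\cite{AGK}, the set $Z_a$ of algebraically essential points consists of those $y$ for which $Y'\setminus\{y\}$ does not cover $X'$. The set $Z_t$ of topologically essential points is defined like $Z$, but with the topology of $Y$. Clearly $Z_a\subset Z\subset Z_t$, with equalities when $Y$ is discrete. Suppose that $h$ is quasi-continuous on $Y'$, so that each set $\{h<\lambda\}$ lies in the closure of its interior relative to $Y'$. If $y$ is interior to $Z_t$ in $Y'$, every graph neighbourhood of $y$ then contains a nonempty open subset of $Y'$ included in $Z_t$. Hence $y\in Z$. In particular, $Z=Y'$ is equivalent to $Z_t=Y'$ in this case.
\end{remark}

\begin{example}
We do not claim that the alternative (H4) or (H4)$'$ is necessary, but it cannot simply be omitted. The following example is similar to~\cite[Example~3.2]{AGK3}. Let $X'=X=Y=\{0,1,\ldots\}$ be discrete. Take $\bar b(n,n)=0$ for all $n$, $\bar b(0,n)=-1/n$ for $n\geq1$, $\bar b=-\infty$ elsewhere, and $g=0$. Then $h=0$ and $\dg(n)=\{n\}$, so \eqref{s-min} holds, although $f(0)$ can be increased freely. After removing $0$ from $Y$, we have~\eqref{s-ex} without~\eqref{s-cov}.
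\end{example}

\subsection{Properties of Maximising Nets, and Proof of Theorem~\ref{main}}

\begin{lemma}\label{lem-net}
Let $(y_i,\alpha_i)$ be a maximising net at $x\in X'$ such that $y_i\to y$. Then $y\in\dg(x)$ and $\alpha_i\to h(y)$. Consequently, $\dg(x)$ is compact in the graph topology for every $x\in X_c$.
\end{lemma}
\begin{proof}
Put $\beta=\limsup\alpha_i$. As $h$ is l.s.c., $\beta\geq\liminf\alpha_i\geq h(y)$. We claim that $b(x,y,\cdot)$ is a bijection and that $g(x)\leq b(x,y,\beta)$. Note that a decreasing bijection of $\rbar$ is continuous.

If $Y$ is discrete, then $b(x,y,\alpha_i)\to g(x)>-\infty$, and the claim follows from (H1). Otherwise, $\beta>-\infty$. For real $\lambda<\beta$, the inequality $b(x,y_i,\alpha_i)\leq b(x,y_i,\lambda)$ holds for a cofinal set of indices, so $g(x)\leq b(x,y,\lambda)$ by (H2). Thus $b(x,y,\cdot)$ is a bijection, and the claim follows by letting $\lambda$ tend to $\beta$.

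We now have $g(x)\leq b(x,y,\beta)\leq b(x,y,h(y))\leq g(x)$. Hence $y\in\dg(x)$ and $\beta=h(y)$. For the last assertion, observe that $(y_i,h(y_i))$ is maximising for any net $(y_i)$ of $\dg(x)$.
\end{proof}

For $f\in\sF$ such that $f\geq h$, we define the \emph{contact set}
\[
\Gamma(f)=\set{y\in Y'}{f(y)=h(y)}.
\]
The set $\epi f=\set{(y,\alpha)\in Y\times\rbar}{\alpha\geq f(y)}$ is closed. For $F\subset Y'$, we denote by $h_F$ the l.s.c.\ hull of the map equal to $h$ on $F$ and to $+\infty$ elsewhere.

\begin{lemma}\label{lem-contact}
Let $F\subset Y'$, and let $f\in\sF$ satisfy $f\geq h$.
\begin{enumerate}
\item[(i)] We have $h_F\geq h$, and $\Gamma(h_F)$ is the graph closure of $F$.
\item[(ii)] The set $\Gamma(f)$ is graph closed, and $F\subset\Gamma(f)$ if, and only if, $f\leq h_F$.
\item[(iii)] If $\Gamma(f)$ densely covers $X'$, then $f$ solves $(\sP')$.
\item[(iv)] If $f$ solves $(\sP')$, then $\Gamma(f)$ meets $\dg(x)$ for every $x\in X_c$.
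\end{enumerate}
\end{lemma}
\begin{proof}
The map $h_F$ is the greatest element of $\sF$ which is at most $h$ on $F$. This gives $h_F\geq h$ and the equivalence in (ii). We have $h_F(y)=\sup_U\inf_{U\cap F}h$, where $U$ runs over the neighbourhoods of $y$. For $y\in Y'$, the inequality $h_F(y)\leq h(y)$ therefore means that $F$ meets $U\cap\{h<\lambda\}$ for all such $U$ and all $\lambda>h(y)$. This proves (i). The set $\Gamma(f)$ is the preimage of $\epi f$ by $y\mapsto(y,h(y))$, which completes (ii).

If $y\in\Gamma(f)\cap\dg(x)$, then $g(x)=b(x,y,f(y))\leq Bf(x)\leq g(x)$. So (iii) follows from (H3).

For (iv), choose $y_n$ such that $b(x,y_n,f(y_n))\to g(x)$. A subnet $(y_i)$ converges to some $y$. Lemma~\ref{lem-net} gives $y\in\dg(x)$ and $f(y_i)\to h(y)$, whence $f(y)\leq h(y)$.
\end{proof}

\begin{proof}[Proof of \eqref{s-ex}$\Leftrightarrow$\eqref{s-cov} in Theorem~\ref{main}]
If \eqref{s-cov} holds, $h$ is a solution by Lemma~\ref{lem-contact}(iii). If \eqref{s-ex} holds, there is a maximising sequence at each point of $X'$. The set $\set{x\in X'}{\dg(x)\neq\emptyset}$ then contains $X_c$, by Lemma~\ref{lem-net}, and its closure contains $X_\rho$, by definition. So this set is dense.
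\end{proof}

\begin{proof}[Proof of the other assertions of Theorem~\ref{main}]
Assume that $(\sP')$ is solvable, so that $h$ is a solution. If $y\in Y'$ is not essential, there is a graph closed set $F$ which densely covers $X'$ and does not contain $y$. By Lemma~\ref{lem-contact}(i) and (iii), $h_F$ is a solution and $h_F(y)>h(y)$.

Conversely, let $f$ be a solution such that $f(y)>h(y)$. We must show that $y$ is not essential. Under (H4), the set $Y'\setminus\Gamma(f)$ is a graph neighbourhood of $y$, and its complement densely covers $X'$, by Lemma~\ref{lem-contact}(ii) and (iv). Under (H4)$'$, let $2r>0$ be the distance from $(y,h(y))$ to $\epi f$, and consider the graph neighbourhood
\[
N=\set{z\in Y'}{\rho\big((z,h(z)),(y,h(y))\big)<r}.
\]
Let $x\in X_\rho$. As $Bf(x)=g(x)$, some maximising sequence at $x$ lies in $\epi f$. Hence there are $x_n\to x$ and $z_n\in\dg(x_n)$ such that the distance from $(z_n,h(z_n))$ to $\epi f$ tends to $0$. For $n$ large, $z_n\notin N$. Thus $x$ lies in the closure of $\bigcup_{z\in Y'\setminus N}(\dg)^{-1}(z)$, and $Y'\setminus N$ densely covers $X'$.

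This proves the last assertion of the theorem. Since all the solutions equal $+\infty$ outside $Y'$, the equivalence \eqref{s-un}$\Leftrightarrow$\eqref{s-min} follows.
\end{proof}

\section{The Set of All Solutions of $Bf=g$}\label{sec-structure}
\subsection{Statement of the Structure Results}
In this section, we assume that $(\sP')$ is solvable. We write $[f_1,f_2]=\set{f\in\sF}{f_1\leq f\leq f_2}$, and we denote by $\sC$ the family of graph closed subsets of $Y'$ which densely cover $X'$, ordered by inclusion.

\begin{theorem}\label{structure}
Assume that $X_c$ is dense in $X'$. Then $f\in\sF$ solves $(\sP')$ if, and only if, $f\geq h$ and $\Gamma(f)\in\sC$. The set of solutions is the union of the intervals $[h,h_F]$, where $F$ runs over the minimal elements of $\sC$, and these $h_F$ are the maximal solutions.

If some subset $X''$ of $X_w$ is dense in $X'$, then the set of solutions is the single interval $[h,h_W]$, where $W=\dg(X'')$.
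\end{theorem}

For a nonempty open set $V\subset X'$, let $(\sP_V)$ be the problem obtained by replacing $X'$ by $V$ in $(\sP')$. The assumptions of Theorem~\ref{structure} pass to $V$, and so its conclusions hold for every $(\sP_V)$. In this local form, the theorem has a converse.

\begin{theorem}\label{converse}
Assume that $X'$ is a Baire space and that $Y$ is completely metrisable. In the following assertions, $V$ runs over the nonempty open subsets of $X'$:
\begin{align}
&X_c\text{ is dense in }X',\label{c-dense}\\
&\text{for all }V\text{ and all solutions }f\text{ of }(\sP_V),\ \Gamma(f)\text{ densely covers }V,\label{c-cover}\\
&\text{for all }V,\text{ each solution of }(\sP_V)\text{ lies below a maximal one},\label{c-max}\\
&X_w\text{ is dense in }X',\label{w-dense}\\
&\text{for all }V,\ (\sP_V)\text{ has a greatest solution}.\label{w-max}
\end{align}
Then \eqref{w-dense}$\Leftrightarrow$\eqref{w-max}. Moreover, \eqref{c-dense}$\Leftrightarrow$\eqref{c-cover}$\Leftrightarrow$\eqref{c-max} in each of the following cases:
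\begin{enumerate}
\item[(a)] $X'$ is separable;
\item[(b)] $Y'$ is a separable subspace of $Y$, $B$ is a Moreau conjugacy, and $h>-\infty$.
\end{enumerate}
\end{theorem}

The linear prototypes of Theorem~\ref{converse} are the characterisations of the Radon-Nikod\'ym property by extremal points of closed sets~\cite{HM} and by variational principles, see~\cite{lassonde}. As in those results, the proof uses slices which cannot be covered by finitely many small balls. Here no linear structure is available, and $g$ is fixed.

\subsection{Proofs of the Structure Results}

\begin{proof}[Proof of Theorem~\ref{structure}]
The first assertion follows from Lemma~\ref{lem-contact}(ii)--(iv). Applying this lemma to $h_F$, we see that a graph closed set $F$ belongs to $\sC$ if, and only if, it meets $\dg(x)$ for all $x\in X_c$. The latter sets are graph compact, so the intersection of a chain of $\sC$ belongs to $\sC$. By Zorn's lemma, each element of $\sC$ contains a minimal one. Hence a solution $f$ satisfies $f\leq h_F$ for some minimal $F\subset\Gamma(f)$. Conversely, $[h,h_F]$ consists of solutions for every $F\in\sC$.

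If $F$ is minimal and $f\geq h_F$ is a solution, then $\Gamma(f)\in\sC$ and $\Gamma(f)\subset F$. So $\Gamma(f)=F$ and $f\leq h_F$. Thus $h_F$ is maximal, and there are no other maximal solutions, since each solution lies below one of these.

Finally, let $X''\subset X_w$ be dense. By Lemma~\ref{lem-contact}(iii) and (iv), a map $f\in\sF$ with $f\geq h$ is a solution if, and only if, $W\subset\Gamma(f)$, that is, $f\leq h_W$.
\end{proof}

In Theorem~\ref{converse}, the implications \eqref{c-dense}$\Rightarrow$(\ref{c-cover},\ref{c-max}) and \eqref{w-dense}$\Rightarrow$\eqref{w-max} come from Theorem~\ref{structure}. To prove the others, we fix a complete distance $d$ on $Y$. For an open set $A\subset Y$, let $h^A\in\sF$ be equal to $+\infty$ on $A$ and to $h$ elsewhere. For $k\geq1$, let $O_k$ be the set of $x\in X'$ such that
\begin{equation}\label{e-ok}
Bh^A(x)<g(x)
\end{equation}
for some finite union $A$ of open balls of radius $1/k$. Let $O'_k\subset O_k$ be defined in the same way with a single ball. By (H3), these sets are open. When \eqref{e-ok} holds, every maximising net at $x$ eventually satisfies $y_i\in A$. If $x\in\bigcap_kO_k$, a universal subnet of $(y_i)$ is therefore a Cauchy net. Hence
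\begin{equation}\label{e-gdelta}
\textstyle\bigcap_kO_k\subset X_c\qquad\text{and}\qquad\bigcap_kO'_k\subset X_w.
\end{equation}
For the second inclusion, note that $\dg(x)$ has diameter $0$, and is nonempty by Lemma~\ref{lem-contact}(iv).

\begin{proof}[Proof of \eqref{w-max}$\Rightarrow$\eqref{w-dense} in Theorem~\ref{converse}]
Let $f$ be the greatest solution of $(\sP_V)$. Since $g>-\infty$ on $V$, we have $f(y)<+\infty$ for some $y$. Let $A$ be the open ball of centre $y$ and radius $1/k$. The map $h^A$ is not below $f$, so it does not solve $(\sP_V)$. This means that $V$ meets $O'_k$. Thus each $O'_k$ is dense, and \eqref{w-dense} follows from~\eqref{e-gdelta} and the Baire property.
\end{proof}

\begin{proof}[Proof of \eqref{c-cover}$\Rightarrow$\eqref{c-dense} and \eqref{c-max}$\Rightarrow$\eqref{c-dense} in Theorem~\ref{converse}]
Suppose that $X_c$ is not dense. By~\eqref{e-gdelta}, some $O_k$ is disjoint from a nonempty open set $V$. With $\delta=1/k$, this says that
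\begin{equation}\label{e-escape}
\begin{gathered}
\text{for all }x\in V,\text{ all real }t<g(x)\text{ and all finite }\Phi\subset Y,\\
\text{there is }y\in Y\text{ such that }d(y,\Phi)\geq\delta\text{ and }b(x,y,h(y))>t.
\end{gathered}
\end{equation}
We shall construct a solution $f$ of $(\sP_V)$ such that $\Gamma(f)=\emptyset$ and no solution $f'\geq f$ is maximal. This contradicts both~\eqref{c-cover} and~\eqref{c-max}.

\emph{Case} (a). Let $Q$ be a countable dense subset of $V$, and let $(x_n,t_n)$ enumerate the pairs $(x,t)\in Q\times\mathbb{Q}$ with $t<g(x)$. By~\eqref{e-escape}, we can choose inductively points $y_n$, at mutual distances at least $\delta$, such that $b(x_n,y_n,h(y_n))>t_n$. By (H1), there are real numbers $\alpha_n>h(y_n)$ such that $b(x_n,y_n,\alpha_n)>t_n$. Put $f(y_n)=\alpha_n$, and $f=+\infty$ elsewhere. Every map equal to $+\infty$ outside the set of the $y_n$ is l.s.c., so $f\in\sF$. We have $f\geq h$, $\Gamma(f)=\emptyset$, and $Bf=g$ on $Q$, hence on $V$ by (H3).

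Let $f'\geq f$ be a solution, and pick $n$ such that $f'(y_n)<+\infty$. Since $f'(y_n)>h(y_n)$, (H1) gives $b(x,y_n,f'(y_n))<g(x)$ for all $x\in V$. Replacing $f'(y_n)$ by $+\infty$ thus yields a larger solution.

\emph{Case} (b). Let $(z_j)_{j\geq1}$ be dense in $Y'$, and put
\[
w(y)=\sup\set{1/j}{d(y,z_j)<\delta},
\]
where an empty supremum is $0$. The map $w:Y\to[0,1]$ is l.s.c.\ and positive on $Y'$. So $f=h+w$ belongs to $\sF$ and $\Gamma(f)=\emptyset$. Applying~\eqref{e-escape} to $\Phi=\{z_1,\ldots,z_m\}$, we get $Bf(x)\geq t-1/m$ for all $x\in V$, $t<g(x)$ and $m\geq1$. Hence $f$ solves $(\sP_V)$.

Let $f'\geq f$ be a solution and let $x\in V$. Choose $y_n\in Y'$ such that $\bar b(x,y_n)-f'(y_n)$ is real and tends to $g(x)$. If $g(x)$ is finite, then
\[
0\leq w(y_n)\leq f'(y_n)-h(y_n)\leq g(x)-\big(\bar b(x,y_n)-f'(y_n)\big)\to0,
\]
and so $B(f'+w)(x)=g(x)$. If $g(x)=+\infty$, the same equality holds because $w$ is bounded. Thus $f'+w$ is a solution. It differs from $f'$, since $f'$ is finite at some point of $Y'$.
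\end{proof}

\section{Some Examples of Non Coercive Kernels}\label{sec-examples}
All Banach spaces are real and carry their norm topology. We use the distance
\[
\rho_0\big((y,\alpha),(z,\beta)\big)=\|y-z\|+|\arctan\alpha-\arctan\beta|.
\]

\subsection{The Legendre-Fenchel Transform on a Banach Space}\label{sec-fenchel}
Let $Y$ be a Banach space, $X=Y^*$, and $Bf=f^\star$, that is, $\bar b(x,y)=\ip xy$. Apart from the constants $\pm\infty$, the image of $B$ consists of the proper convex weak$^*$ l.s.c.\ functions. Let $g$ be one of them. Then $h$ is proper, convex and l.s.c., $g=h^\star$, and $Y'=\dom h$. We take for $X'$ the interior $\Omega$ of $\dom g$, which may be empty. Thus $(\dg)^{-1}(y)=\partial h(y)\cap\Omega$.

Assumptions (H1) and (H2) are clear. A proper l.s.c.\ convex function on a Banach space is continuous in the interior of its domain. So $f^\star$ is continuous on $\Omega$ for every $f\geq h$, and (H3) holds.

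\begin{theorem}\label{fenchel}
Let $Y$ be any Banach space, and let $g$ be any proper convex weak$^*$ l.s.c.\ function on $Y^*$. Then $X_{\rho_0}=\Omega$, and the following are equivalent for $y\in\dom h$:
\begin{enumerate}
\item[(i)] $f(y)=h(y)$ for every l.s.c.\ $f$ such that $f^\star=g$;
\item[(ii)] $f(y)=h(y)$ for every l.s.c.\ $f$ such that $f^\star\leq g$, with equality on $\Omega$;
\item[(iii)] for every $\varepsilon>0$, there is a nonempty open set $V\subset\Omega$ such that
\[
\partial h(z)\cap V\neq\emptyset\implies\|z-y\|<\varepsilon\ \text{ and }\ h(z)<h(y)+\varepsilon.
\]
\end{enumerate}
In particular, $g$ has a unique l.s.c.\ preimage if, and only if, $\Omega\neq\emptyset$ and $\{\partial h(y)\}_{y\in\dom h}$ is a minimal dense covering of $\Omega$.
\end{theorem}
For $Y=\R^n$ and $\Omega\neq\emptyset$, the corresponding uniqueness criterion is~\cite[Proposition~6.3]{AGK}.

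\begin{proof}
The theorem of Br\o ndsted and Rockafellar~\cite{BR} states that if $h(y)+g(x)-\ip xy\leq\varepsilon$, then there are $z\in Y$ and $x'\in\partial h(z)$ such that $\|z-y\|\leq\sqrt\varepsilon$ and $\|x'-x\|\leq\sqrt\varepsilon$.

Let $(y_n,\alpha_n)$ be maximising at $x\in\Omega$. We may assume that $\alpha_n\in\R$. The numbers $\varepsilon_n=\alpha_n+g(x)-\ip x{y_n}$ are nonnegative and tend to $0$, and
\begin{equation}\label{e-eps}
\ip u{y_n}\leq g(x+u)-g(x)+\varepsilon_n\qquad\text{for all }u\in Y^*.
\end{equation}
As $g$ is bounded near $x$, the sequence $(y_n)$ is bounded. The theorem just quoted provides $z_n$ and $x_n\in\partial h(z_n)$ such that $\|z_n-y_n\|\to0$ and $x_n\to x$. For $n$ large, $x_n\in\Omega$, and
\[
h(z_n)-\alpha_n=\ip{x_n}{z_n}-\ip x{y_n}+g(x)-g(x_n)-\varepsilon_n\to0.
\]
Hence $X_{\rho_0}=\Omega$. Since (iii) says that $y$ is essential, Theorem~\ref{main} gives (ii)$\Leftrightarrow$(iii). The implication (ii)$\Rightarrow$(i) is trivial.

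Suppose that (ii) fails, and let $f$ be a solution of $(\sP')$ with $f(y)>h(y)$. Let $U$ be the open ball of centre $y$ and radius $1$. The map $f_1$ equal to $f$ on $U$ and to $h$ elsewhere is l.s.c., and $h\leq f_1\leq f$, so $f_1^\star=g$ on $\Omega$. We claim that $f_1^\star=g$ everywhere, so that (i) fails.

Otherwise, $f_1^\star(x)<t<g(x)$ for some $x\notin\Omega$ and $t\in\R$. The convex function $k=h-\ip x\cdot$ satisfies $k\geq-t$ outside $U$, and $k(z_0)=-t-\gamma$ for some $z_0\in U$ and $\gamma>0$. By convexity,
\[
k(z)\geq k(z_0)+\tfrac\gamma2\|z-z_0\|\qquad\text{when }\|z-z_0\|\geq2.
\]
Moreover, $k$ is bounded below on bounded sets, because $h$ has a continuous affine minorant. Therefore $g(x+u)=\sup_z(\ip uz-k(z))$ is finite for $\|u\|\leq\gamma/2$, which contradicts $x\notin\Omega$.

The last assertion follows, since $\dom h$ densely covers $\Omega$ by Theorem~\ref{main}.
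\end{proof}

\begin{example}\label{ex-hilbert}
Dense coverings cannot be replaced by coverings in Theorem~\ref{fenchel}. On $Y=\ell^2$, with canonical basis $(e_n)$, take
\[
h(y)=\tfrac12\max(\|y\|,1)^2+\textstyle\sum_n2^{-n}y_n^2,\qquad g=h^\star.
\]
The function $h$ is continuous, strictly convex and of quadratic growth. Hence the sets $\partial h(y)$ are nonempty and form a partition of $X$. They are thus an algebraically minimal covering in the sense of~\cite{AGK}. Nevertheless, the l.s.c.\ map $f$ equal to $+\infty$ on the open unit ball and to $h$ elsewhere satisfies $f^\star=g$. Indeed, if $\|y\|<1$, choose $s_n\in[0,2]$ such that $\|y+s_ne_n\|=1$. Then $y+s_ne_n$ converges weakly to $y$, and $f(y+s_ne_n)\to h(y)$.
\end{example}

\subsection{Unique Preimages and the Radon-Nikod\'ym Property}
We keep the notation of Section~\ref{sec-fenchel}. For a nonempty bounded set $D\subset Y$, let $\sigma_D(x)=\sup_{y\in D}\ip xy$. A \emph{slice} of $D$ is a nonempty set of the form $\set{y\in D}{\ip xy>t}$, and $D$ is \emph{dentable} if it has slices of arbitrarily small diameter. The following conditions on a Banach space $Z$, in which $\mu$ is an arbitrary probability measure, are equivalent~\cite[Chapters~III and~V]{DU}:
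\begin{itemize}
\item every $\mu$-continuous $Z$-valued measure of bounded variation has a Bochner density;
\item for every bounded operator $T:L^1(\mu)\to Z$, the measure $A\mapsto T1_A$ has a Bochner density;
\item every nonempty separable bounded closed convex subset of $Z$ is dentable.
\end{itemize}
They define the \emph{Radon-Nikod\'ym property} (RNP), which all reflexive spaces have.

Suppose that $g$ is Fr\'echet differentiable at $x\in\Omega$. Taking the supremum over $\|u\|=r$ in~\eqref{e-eps}, which also holds for nets, we get $\limsup_i\|y_i-Dg(x)\|\leq o(r)/r$ for every maximising net. Hence $y_i\to Dg(x)$. We recover the fact, due to Asplund and Rockafellar~\cite{AR}, that $Dg(x)\in Y$, $x\in X_w$ and $\dg(x)=\{Dg(x)\}$. Let $W\subset\dom h$ be the set of all the Fr\'echet derivatives of $g$.

\begin{theorem}\label{rnp}
\begin{enumerate}
\item[(i)] If $Y$ has the RNP, then the set of solutions of $(\sP')$ is $[h,h_W]$, and $g$ has a unique l.s.c.\ preimage if, and only if, $W$ is graph dense in $\dom h$.
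\item[(ii)] If $Y$ fails the RNP, there is a nonempty bounded closed convex set $C\subset Y$ such that $g=\sigma_C$ has a unique l.s.c.\ preimage, although $X_c=\emptyset$. In particular, $g$ is nowhere Fr\'echet differentiable.
\end{enumerate}
\end{theorem}

Part (i) is a short consequence of known differentiability results. The substance of the theorem is Part (ii), which also shows that Theorem~\ref{fenchel} cannot be obtained from (H4). The construction adds one small piece in a new direction at each step, as Poulsen~\cite{poulsen} did for his simplex. The next lemma, which may well be known, supplies these directions.

\begin{lemma}\label{lem-room}
If $Y$ fails the RNP, there are unit vectors $e_n\in Y$ and functionals $u_n\in Y^*$, $n\geq1$, with $\ip{u_n}{e_m}=\delta_{nm}$, and a nonempty, separable, symmetric, closed, convex, non dentable subset $D$ of the unit ball, on which all the $u_n$ vanish.
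\end{lemma}
\begin{proof}
Choose $T:L^1(\mu)\to Y$ such that $A\mapsto T1_A$ has no Bochner density, and regard $T^*$ as a map from $Y^*$ to $L^2(\mu)$. It is bounded below on no closed subspace of finite codimension. Otherwise, this subspace would be isomorphic to a Hilbert space, and $Y$ would be reflexive.

Suppose that a biorthogonal system $(e_j,u_j)_{j<n}$ has been chosen, and put $Py=y-\sum_{j<n}\ip{u_j}ye_j$. By the previous remark, there is $u_n$ of norm $1$, vanishing at $e_1,\ldots,e_{n-1}$, such that $2\|P\|\,\|T^*u_n\|_2\leq2^{-n}$. Take $v$ with $\|v\|\leq2$ and $\ip{u_n}v=1$, and put $e_n=Pv$. The enlarged system is biorthogonal, and $\|e_n\|\,\|T^*u_n\|_1\leq2^{-n}$.

The map $\varphi=\sum_n(T^*u_n)e_n$ is thus Bochner integrable. The measure $m(A)=T1_A-\int_A\varphi\,d\mu$ is $\mu$-continuous, has bounded variation, and has no Bochner density. By biorthogonality, its values lie in $Z=\bigcap_n\ker u_n$. So $Z$ fails the RNP, and contains a separable bounded closed convex set $D_0\neq\emptyset$ which is not dentable. Each slice of $D=\overline{D_0-D_0}$ contains a translate of a slice of $D_0$, so $D$ is not dentable either. It remains to rescale $D$, $e_n$ and $u_n$.
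\end{proof}

\begin{proof}[Proof of Theorem~\ref{rnp}(i)]
Collier~\cite{collier} proved that, when $Y$ has the RNP, every convex weak$^*$ l.s.c.\ function on $Y^*$ is Fr\'echet differentiable on a dense subset of the set where it is finite and continuous. By Theorem~\ref{structure}, the set of solutions of $(\sP')$ is therefore $[h,h_W]$. By Theorem~\ref{fenchel}, $g$ has a unique preimage exactly when $h_W=h$, and we conclude by Lemma~\ref{lem-contact}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rnp}(ii)]
Take $D$, $e_n$ and $u_n$ from Lemma~\ref{lem-room}. Put $C_0=D$ and, for $n\geq1$,
\[
D_n=(1-2^{-n})a_n+4^{-n}(e_n+D),\qquad C_n=\conv\big(C_{n-1}\cup D_n\cup(-D_n)\big),
\]
where $a_n\in C_{n-1}$ is chosen as follows. As soon as $C_m$ is defined, fix a dense sequence $(c_{m,j})_{j\geq1}$ in it. Let $n\mapsto(m(n),j(n))$ be a map, fixed in advance, which satisfies $m(n)<n$ and takes each value $(m,j)$ infinitely often. Put $a_n=c_{m(n),j(n)}$.

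Let $C$ be the closure of $\bigcup_nC_n$, and $g=\sigma_C$. Then $h$ is $0$ on $C$ and $+\infty$ elsewhere, and every tail of $(a_n)$ is dense in $C$. The sets $C_n$ are convex and symmetric, so
\begin{equation}\label{e-step}
C_n\subset C_{n-1}+4^{-n}\big([-1,1]e_n+D\big).
\end{equation}
It follows that $C$ lies in the ball of radius $2$, and that $u_n$ vanishes on $C_{n-1}$. Also, $u_n=4^{-n}$ on $D_n$.

\emph{The preimage of $g$ is unique.} Let $t_n=(1-2^{-n})4^{-n}$, so that $t_n<g(u_n)$. We claim that
\begin{equation}\label{e-slice}
y\in C\ \text{ and }\ \ip{u_n}y>t_n\implies\|y-a_n\|\leq8\cdot2^{-n}.
\end{equation}
By density, we may assume that $y\in C_m$ for some $m\geq n$. By~\eqref{e-step}, $y=y'+r$, where $y'\in C_n$, $\ip{u_n}r=0$ and $\|r\|\leq4^{-n}$. Write $y'=\lambda z+(1-\lambda)z'$, with $\lambda\in[0,1]$, $z\in D_n$ and $z'\in\conv(C_{n-1}\cup(-D_n))$. As $\ip{u_n}{z'}\leq0$, we have $\lambda>1-2^{-n}$, and so $\|y'-z\|\leq4\cdot2^{-n}$. Finally, $\|z-a_n\|\leq2\cdot2^{-n}+2\cdot4^{-n}$. Adding the three bounds gives~\eqref{e-slice}.

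Let $f\in\sF$ satisfy $f\geq h$ and $f(y)>0$ for some $y\in C$. Then $f\geq\gamma>0$ on a neighbourhood $U$ of $y$. For a suitable $n$, the slice in~\eqref{e-slice} lies in $U$. Hence $f^\star(u_n)\leq\max(t_n,g(u_n)-\gamma)<g(u_n)$. So $h$ is the only preimage of $g$.

\emph{The set $X_c$ is empty.} Fix $x\in Y^*$. The sequence $s_n=\sigma_{C_n}(x)$ is nonnegative and nondecreasing, and
\[
\sigma_{\pm D_n}(x)\leq s_{n-1}-2^{-n}s_{n-1}+2\cdot4^{-n}\|x\|.
\]
Unless all the $s_n$ are zero, the right hand side is less than $s_{n-1}$ for $n$ large. In every case, $(s_n)$ is eventually constant. Hence $\sigma_C(x)=\sigma_A(x)$, where $A\subset C$ is one of the sets $D$ or $\pm D_n$. Such a set is a translate of a positive multiple of $D$.

Suppose that $x\in X_c$. By what precedes, every sequence $(y_n)$ of $D$ such that $\ip x{y_n}\to\sigma_D(x)$ has a convergent subsequence. In particular, $K=\set{y\in D}{\ip xy=\sigma_D(x)}$ is nonempty, compact and convex. Such a set has an exposed point~\cite{klee}: some $u\in Y^*$ attains its maximum over $K$ at a single point $\bar y$. Consider the slices
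\[
S_n=\set{y\in D}{\ip{x+u/n}{y}>\ip{x+u/n}{\bar y}-1/n^2}.
\]
If $y_n\in S_n$, then $\ip x{y_n}\to\sigma_D(x)$, because $D$ is bounded. Also $\ip u{y_n}>\ip u{\bar y}-1/n$, because $\ip x{y_n}\leq\ip x{\bar y}$. So every subsequence of $(y_n)$ has a cluster point, which can only be $\bar y$. Thus the diameter of $S_n$ tends to $0$, whereas $D$ is not dentable. This contradiction shows that $x\notin X_c$.
\end{proof}

\subsection{Differentiable Kernels}
We next give a condition on a general kernel which implies (H4). Let $X$ be an open subset of an Asplund space $E$, for instance a reflexive space, and let $Y$ be metrisable. We assume (H1), (H2), and that $b(\cdot,y,\alpha)$ is finite, continuous and G\^ateaux differentiable for all $y\in Y$ and $\alpha\in\R$. Put
\[
J(x,y,\alpha)=\big(x,\,b(x,y,\alpha),\,D_xb(x,y,\alpha)\big)\in X\times\R\times E^*.
\]
We call $b$ a \emph{Palais-Smale kernel} if $(y_n)$ has a convergent subsequence whenever $J(x_n,y_n,\alpha_n)$ converges in $X\times\R\times E^*$. Following the usage in optimal transport, we call $b$ \emph{twisted} if $J$ is injective.

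Recall that $p\in E^*$ is a Fr\'echet supergradient of $g$ at $x$ if $g(z)\leq g(x)+\ip p{z-x}+o(\|z-x\|)$. By a theorem of Fabian~\cite{fabian}, a continuous real function on an open subset of an Asplund space has Fr\'echet supergradients at a dense set of points. The idea of deducing attainment from one-sided differentiability of the value function goes back to Ekeland and Lebourg~\cite{EL}.

\begin{proposition}\label{prop-ps}
Let $b$ be a Palais-Smale kernel, let $X'\subset X$ be open, and let $g$ be finite and continuous on $X'$. Then every point of $X'$ at which $g$ has a Fr\'echet supergradient belongs to $X_c$, so {\rm(H4)} holds. If, moreover, $b$ is twisted and $(\sP')$ is solvable, these points belong to $X_w$.
\end{proposition}
\begin{proof}
Let $p$ be a supergradient at $x$, and let $(y_n,\alpha_n)$ be a maximising sequence at $x$. We may assume that $\alpha_n\in\R$. We have $b(\cdot,y_n,\alpha_n)\leq g$ and $\varepsilon_n=g(x)-b(x,y_n,\alpha_n)\to0$. Choose positive numbers $r_n\to0$ such that $\varepsilon_n/r_n\to0$. For $n$ large, the function
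\[
\psi_n(z)=b(z,y_n,\alpha_n)-\ip p{z-x}
\]
satisfies $\psi_n\leq\psi_n(x)+\eta_nr_n$ on the closed ball of centre $x$ and radius $r_n$, for some positive numbers $\eta_n\to0$. Ekeland's variational principle~\cite{ekeland} gives a point $x_n$ such that $\|x_n-x\|\leq r_n/2$, $\psi_n(x_n)\geq\psi_n(x)$, and
\[
\psi_n(z)\leq\psi_n(x_n)+2\eta_n\|z-x_n\|\qquad\text{on this ball.}
\]
Hence $\|D\psi_n(x_n)\|\leq2\eta_n$ and $\psi_n(x_n)\to g(x)$. Thus $J(x_n,y_n,\alpha_n)\to(x,g(x),p)$, and $(y_n)$ has a convergent subsequence.

By Lemma~\ref{lem-net}, the limit lies in $\dg(x)$, and this set is sequentially compact, hence compact. Along any maximising net, the distance from $y_i$ to $\dg(x)$ tends to $0$, since otherwise we could select a maximising sequence staying away from $\dg(x)$. So $x\in X_c$.

If $y\in\dg(x)$, the function $b(\cdot,y,h(y))$ lies below $g$ and agrees with it at $x$. Therefore $J(x,y,h(y))=(x,g(x),p)$. When $b$ is twisted, there is at most one such $y$, and when $(\sP')$ is solvable, there is one by Lemma~\ref{lem-contact}(iv).
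\end{proof}

The next corollary is an infinite dimensional counterpart of~\cite[Theorem~2.3]{EZ}, for power costs. It applies to the spaces $L^s$, $1<s<\infty$. We shall use the following property of uniformly convex Banach spaces:
\begin{equation}\label{e-uc}
\|p\|\leq1,\quad\|v_n\|=1,\quad\ip p{v_n}\to1\implies(v_n)\text{ converges}.
\end{equation}

\begin{corollary}
Let $X'=X=Y=E$ be a uniformly convex Banach space with a G\^ateaux differentiable norm. Let $\bar b(x,y)=-\|x-y\|^q/q$ with $q>1$, and let $g:E\to\R$ be continuous. Then the conclusions of Theorem~\ref{main} hold. If $Bf=g$ is solvable, its set of solutions is $[h,h_W]$, where $W=\dg(X'')$ and $X''$ is the set of points at which $g$ has a Fr\'echet supergradient.
\end{corollary}
\begin{proof}
Assumptions (H1) and (H2) are clear. For $c=\|\cdot\|^q/q$, we have $\|Dc(z)\|=\|z\|^{q-1}$ and $\ip{Dc(z)}z=\|z\|^q$. If $Dc(z_n)\to p$, it follows that $\|z_n\|$ tends to $\ell=\|p\|^{1/(q-1)}$ and that $\ip p{z_n}\to\ell\|p\|$. So $(z_n)$ converges, by~\eqref{e-uc} when $p\neq0$. Applied to a sequence alternating between two points, this shows that $Dc$ is injective. Hence $b$ is a twisted Palais-Smale kernel.

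To check (H3), let $f\geq h$ and $m\in\R$, and suppose that $g\leq M$ on the ball of centre $x$ and radius $2r$. Consider those $y$ for which $\phi_y=\bar b(\cdot,y)-f(y)$ exceeds $m$ at some point $x'$ with $\|x'-x\|<r$. If $\|x'-y\|>r$, moving $x'$ a distance $r$ towards $y$ increases $\phi_y$ by at least $r(\|x'-y\|-r)^{q-1}$. This quantity is thus at most $M-m$, so these $y$ form a bounded set. The corresponding $\phi_y$ are then uniformly Lipschitz near $x$, and $\max(Bf,m)$ is continuous at $x$. As $m$ is arbitrary, $Bf$ is continuous. We conclude by Proposition~\ref{prop-ps} and Theorems~\ref{main} and~\ref{structure}.
\end{proof}

\begin{example}
Proposition~\ref{prop-ps} is not limited to Moreau conjugacies. On a Hilbert space, take $b(x,y,\alpha)=-\alpha-\frac12a(\alpha)\|x-y\|^2$, where $a:\rbar\to[1,2]$ is continuous and nondecreasing. If $x_n$ and $a(\alpha_n)(y_n-x_n)$ converge, then $y_n$ converges along any subsequence on which $a(\alpha_n)$ does. So $b$ is a Palais-Smale kernel. If $g$ is finite and continuous, (H2) holds, and so does (H3), because $Bf+\|\cdot\|^2$ is convex and l.s.c. Thus Theorem~\ref{main} and the first part of Theorem~\ref{structure} apply.
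\end{example}

\subsection{Lipschitz Continuous Maps}
Finally, let $X=Y=E$ be a Banach space and $\bar b(x,y)=-\|x-y\|$. Leaving aside the trivial cases $h\equiv\pm\infty$, the function $h$ is finite and $1$-Lipschitz, and $Bh=-h$~\cite[Proposition~6.7]{AGK}. Maximising sequences may now go to infinity, even when $E=\R$. We therefore use the freedom in the choice of $\rho$, and put
\[
\rho\big((y,\alpha),(z,\beta)\big)=\min\Big(\rho_0\big((y,\alpha),(z,\beta)\big),\ \frac1{1+\|y\|}+\frac1{1+\|z\|}\Big).
\]
Since $y\mapsto1/(1+\|y\|)$ is positive and $1$-Lipschitz, $\rho$ is a distance, and it defines the same topology as $\rho_0$.

\begin{proposition}\label{prop-lip}
Assumptions {\rm(H1)--(H3)} and {\rm(H4)}$'$ hold, and so Theorem~\ref{main} applies, in each of the following cases:
\begin{enumerate}
\item[(a)] $E$ is finite dimensional, and $X'$ is arbitrary, with the discrete topology;
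\item[(b)] $E$ is uniformly convex, $X'=E$, and $g$ is finite and continuous.
\end{enumerate}
\end{proposition}
\begin{proof}
Each $Bf$ is $1$-Lipschitz or identically infinite, so only (H4)$'$ needs a proof. Put $u=-h$. Let $x$ be any point of $X'$ in Case (a), and a point at which $u$ has a Fr\'echet supergradient $p$ in Case (b). In the latter case, $\|p\|\leq1$, and such points are dense. We show that $x\in X_\rho$.

Let $(y_n,\alpha_n)$ be maximising at $x$. Then $g(x)=Bh(x)=u(x)$. With $\ell_n=\|y_n-x\|$, we have $u(y_n)\geq u(x)+\ell_n-\varepsilon_n$, where $\varepsilon_n\to0$. If a subsequence of $(y_n)$ converges to some $y$, Lemma~\ref{lem-net} allows us to take $x_n=x$ and $z_n=y$. Assume that there is no such subsequence. After extraction, $\ell_n\to\ell\in(0,+\infty]$. Put $v_n=(y_n-x)/\ell_n$. As $u$ is $1$-Lipschitz,
\begin{equation}\label{e-ray}
u(x+sv_n)\geq u(x)+s-\varepsilon_n\qquad\text{for }0\leq s\leq\ell_n.
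\end{equation}
A subsequence of $(v_n)$ converges to a unit vector $v$. This is clear in Case (a). In Case (b), letting $n\to\infty$ and then $s\to0$ in~\eqref{e-ray} gives $\ip p{v_n}\to1$, and \eqref{e-uc} applies. Since $(y_n)$ has no convergent subsequence, $\ell=+\infty$. Now \eqref{e-ray} yields $u(x+sv)=u(x)+s$, that is, $x+sv\in\dg(x)$, for all $s\geq0$. We take $x_n=x$ and $z_n=x+nv$. Both $\|y_n\|$ and $\|z_n\|$ tend to infinity, so the required $\rho$-distance tends to $0$.
\end{proof}

Case (a) includes~\cite[Example~3.12]{AGK}. It also removes, for this kernel in finite dimension, the growth condition of~\cite[Corollary~6.9]{AGK}. Indeed, if $|g(x)-g(y)|<\|x-y\|$ for all $x\neq y$, then $h=-g$ and $\dg(x)=\{x\}$ for every $x$, so $-g$ is the only solution of $Bf=g$.

\end{document}
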